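# Averaging and Sampling Optimal Monotone Relabelings with Few Attributes

Claude

*Autonomous unpublished manuscript*

***Abstract*—One optimal monotone relabeling of a data set can be found in polynomial time. We ask how many attributes it takes before averaging over all optimal relabelings, or sampling one almost uniformly, becomes hard. For every fixed V-shaped loss, both tasks take polynomial time with two attributes, and exact averaging is #P-hard with three. With four attributes, a polynomial-time sampler exists if and only if independent sets in bipartite graphs can be approximately counted in randomized polynomial time, which is an open problem. This equivalence holds already with three attributes if the loss can tie three consecutive labels, as absolute error can. The same ties decide the complexity of exact averaging with two attributes and a growing number of classes, for convex losses that depend on the difference of the labels. Without them it takes polynomial time, and with them it is #W[1]-hard in the number of classes. Finally, for a fixed convex loss, every finite distributive lattice occurs as a set of optimal relabelings exactly when there are at least four attributes.**

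## I. Introduction

Domain knowledge often says that a class label cannot go down when the attributes go up. An applicant who scores at least as well as another on every test, for instance, should not be rated lower. Observed labels tend to break such rules, and monotone relabeling repairs them at minimum loss.

Feelders [4] showed how to compute an optimal relabeling for any convex loss, together with the range of labels that each point takes in the optimal solutions. His experiments show that the choice of optimum affects a classifier trained on the result. He therefore averages the prediction error over all optima by listing them, and he proposes uniform sampling for cases where the list is too long.

In this paper we establish limits on both approaches. Counting the optima is known to be #P-complete in general [17]. The order on a data set is not arbitrary, however, and five of the ten data sets in [4] have only two, three or four attributes. We show that the complexity changes within this range, and that it depends on one property of the loss: whether some collection of observations can be indifferent between three consecutive labels. We call this a *triple tie*. Absolute error and 0-1 loss have one as soon as there are three classes. Squared error never does.

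Table I gives the results for a fixed loss. Here #BIS is the problem of counting independent sets in a bipartite graph. Whether it has a fully polynomial randomized approximation scheme (FPRAS) is a long-standing question [3]. "#BIS-equivalent" means that a polynomial-time sampler exists if and only if the answer is yes.

TABLE I. Complexity for a fixed V-shaped loss on at least two classes.

| Attributes | Exact averaging | Sampling, triple tie | Sampling, no triple tie |
|---|---|---|---|
| 1 or 2 | polynomial | polynomial | polynomial |
| 3 | #P-hard | #BIS-equivalent | left open |
| 4 or more | #P-hard | #BIS-equivalent | #BIS-equivalent |

In the first row, the degree of the polynomial grows with the number of classes $k$. Our main lower bound says that for exact averaging under absolute error this growth is unavoidable, unless FPT = #W[1]. For squared error it can be avoided.

Section II fixes notation, and section III treats the tractable cases. Sections IV and V give the lower bounds for averaging and for sampling. In section VI we show that under a convex loss, four attributes are needed to produce arbitrary solution sets. Section VII discusses earlier work, and section VIII concludes.

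## II. Preliminaries

A data set $D$ is a list of $N$ observations $(\mathbf x,y)$ with $\mathbf x\in\mathbb Q^p$ and $y\in\{1,\dots,k\}$, where $k\ge2$. Its $n$ distinct attribute vectors, or *points*, form the set $\mathcal X$, ordered coordinatewise by $\preceq$. A classification $c:\mathcal X\to\{1,\dots,k\}$ is *monotone* if $\mathbf x\preceq\mathbf x'$ implies $c(\mathbf x)\le c(\mathbf x')$. Its loss is
$$\mathcal H(c)=\sum_{(\mathbf x,y)\in D}H(c(\mathbf x),y).$$
We write $\mathrm{Opt}(D)$ for the set of monotone classifications of least loss. Since $\mathcal H(\min(c,c'))+\mathcal H(\max(c,c'))=\mathcal H(c)+\mathcal H(c')$, this set is a distributive lattice.

Throughout, $H$ is integer valued and *V-shaped*: $H(j,j)=0$, $H(\ell,j)>0$ for $\ell\ne j$, and $H(\ell,j)$ does not decrease as $\ell$ moves away from $j$. It is *convex* if it is convex in $\ell$. It has a *triple tie* if, for some nonempty multiset $\Theta$ of labels, $\sum_{j\in\Theta}H(\cdot,j)$ takes the same value at three consecutive labels. For absolute error take $\Theta=\{1,3\}$, and for 0-1 loss take $\Theta=\{1,2,3\}$. There is no triple tie if $H$ is strictly convex or $k=2$.

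A set $U\subseteq\mathcal X$ is an *upper set* if it contains every point above any of its members. A monotone classification is the same as a nested sequence of upper sets $U_\ell=\{\mathbf x:c(\mathbf x)>\ell\}$, $1\le\ell<k$, which we call its *level sets*. Give $S\subseteq\mathcal X$ the weight
$$w_S(\ell)=\sum_{(\mathbf x,y)\in D,\ \mathbf x\in S}\big(H(\ell+1,y)-H(\ell,y)\big).$$
Then
$$\mathcal H(c)=\text{const}+\sum_{\ell=1}^{k-1}w_{U_\ell}(\ell).\tag{1}$$
Hence $\mathrm{Opt}(D)$ corresponds to the minimum weight upper sets of the *lifted set* $\{(\mathbf x,-\ell):\mathbf x\in\mathcal X,\ 1\le \ell<k\}\subset\mathbb Q^{p+1}$, in which $(\mathbf x,-\ell)$ has weight $w_{\{\mathbf x\}}(\ell)$. These correspond to the minimum cuts of a network [12], so the least loss can be computed in polynomial time.

We study three tasks.

- *Counting*: compute $|\mathrm{Opt}(D)|$.
- *Averaging*: given $\mathbf x\in\mathcal X$ and a label $j$, compute the exact mean of $|c(\mathbf x)-j|$ over $\mathrm{Opt}(D)$. This is the average error of the nearest neighbour classifier on the single test case $(\mathbf x,j)$.
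- *Sampling*: given $\varepsilon>0$, draw from a distribution within total variation distance $\varepsilon$ of the uniform distribution on $\mathrm{Opt}(D)$. Polynomial time here means polynomial in the input size and $1/\varepsilon$.

Hardness refers to Turing reductions. It passes from $p$ to $p+1$ attributes by adding a constant attribute.

**Proposition 1.** *Counting reduces to averaging in polynomial time, with the same $p$, $k$ and $H$.*

Proof: Let $m_j$ be the mean of $|c(\mathbf x)-j|$. Since $m_{j+1}-m_j=2\Pr(c(\mathbf x)\le j)-1$, averaging gives the distribution of $c(\mathbf x)$. Choose a label $j$ of probability $\pi>0$ and add the observation $(\mathbf x,j)$. The new optima are the old optima with $c(\mathbf x)=j$, so the count is multiplied by $\pi$. After we have done this for every point, the count is 1. □

Our constructions use two devices. For $\mathbf a\preceq\mathbf b$, an *$\ell$-link* from $\mathbf a$ to $\mathbf b$ consists of $H(\ell+1,\ell)$ observations $(\mathbf a,\ell+1)$ and $H(\ell,\ell+1)$ observations $(\mathbf b,\ell)$. If $\mathbf a=\mathbf b$ we call it an *$\ell$-loop*. Put $K_\ell=H(\ell+1,\ell)H(\ell,\ell+1)$.

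**Proposition 2.** *Under a monotone classification $c$, an $\ell$-link has loss at least $K_\ell$. For a loop, equality holds if and only if $c(\mathbf a)\in\{\ell,\ell+1\}$. For a link whose ends both have labels in $\{\ell,\ell+1\}$, equality holds if and only if $c(\mathbf a)=c(\mathbf b)$.*

Proof: The loss is
$$H(\ell+1,\ell)\,H(c(\mathbf a),\ell+1)+H(\ell,\ell+1)\,H(c(\mathbf b),\ell).$$
If $c(\mathbf a)\le\ell$, the first term is at least $K_\ell$. Otherwise $c(\mathbf b)\ge\ell+1$, and the second term is at least $K_\ell$. For a loop labeled outside $\{\ell,\ell+1\}$, the remaining term is positive. The label pairs $(\ell,\ell)$, $(\ell+1,\ell+1)$ and $(\ell,\ell+1)$ cost $K_\ell$, $K_\ell$ and $2K_\ell$. □

The second device is *substitution*. An order can be represented with $p$ attributes exactly when it is an intersection of $p$ linear orders. In one direction, sort on each attribute and break ties lexicographically; in the other, use ranks. We may therefore replace a point by any order representable with $p$ attributes, by making the replacement in each linear order. The new points inherit the relations of the old point to all others.

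For convex $H$, substitution also shows that repeated attribute vectors are not essential to our results. Replace each point by a chain with one element per observation, with observed labels $y_1\ge y_2\ge\cdots$ going up. Suppose consecutive elements are assigned labels $c_i<c_{i+1}$. Then $y_i>c_i$ or $y_{i+1}<c_{i+1}$, and we can raise $c_i$ or lower $c_{i+1}$ by one, which keeps monotonicity and reduces the loss. So every optimum is constant on the chains, and the solution set is unchanged.

## III. The Tractable Cases

Let $A$ and $B$ be minimum weight upper sets at levels $\ell$ and $\ell+1$. Comparing $A$ with $A\cup B$, and $B$ with $A\cap B$, gives
$$w_{B\setminus A}(\ell)\ \ge\ 0\ \ge\ w_{B\setminus A}(\ell+1).\tag{2}$$

**Proposition 3.** *If $H$ has no triple tie, then every choice of one minimum weight upper set per level is nested, and these choices are exactly the optimal relabelings.*

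Proof: Fix $\ell\le k-2$ and consider the integer vectors
$$d_j=\big(H(\ell+1,j)-H(\ell,j),\ H(\ell+2,j)-H(\ell+1,j)\big).$$
No nontrivial nonnegative combination of them is zero, since there would then be one with integer coefficients, which is a triple tie. By Gordan's theorem, some vector $(\alpha,\beta)$ has a positive inner product with every $d_j$.

The signs of $d_\ell$ are $(>0,\ge0)$ and those of $d_{\ell+2}$ are $(\le0,<0)$, so $\alpha\beta<0$. The signs of $d_{\ell+1}$ are $(<0,>0)$, so $\alpha<0<\beta$. Every nonempty $S$ satisfies $\alpha w_S(\ell)+\beta w_S(\ell+1)>0$, and so (2) forces $B\subseteq A$. The second claim follows from (1). □

**Proposition 4.** *For $p\le2$, counting, averaging and sampling take time $(n+1)^{k-1}$ times a polynomial. If $H$ has no triple tie, they take polynomial time even when the table of $H$ is part of the input.*

Proof: Label the points in lexicographic order. The *profile* of a partial labeling maps each value $s$ of the second attribute to the largest label used so far on a point with second attribute at most $s$, or to 1 if there is no such point. Profiles are nondecreasing, so there are at most $(n+1)^{k-1}$ of them. A label is admissible for the next point exactly when it is at least the profile value at that point. The label and the old profile determine the new profile.

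Monotone classifications thus correspond to paths through a layered graph of profiles, with loss as path length. Dynamic programming counts the shortest paths, both in total and through each arc. This solves counting and averaging. Choosing arcs in proportion to these counts solves sampling.

If there is no triple tie, Proposition 3 lets us treat the $k-1$ levels independently. Each is a two-label problem with at most $n+1$ profiles. □

## IV. Hardness of Exact Averaging

We now show that a triple tie forces $k$ into the exponent. To let $k$ vary, we consider losses $H(\ell,j)=h(\ell-j)$, where $h$ is a fixed function and $h(d)$ is computable in time polynomial in $|d|$. The number $k$ is given in unary.

**Theorem 1.** *Let $p=2$, and let $H(\ell,j)=h(\ell-j)$ be convex or the 0-1 loss. If $H$ has no triple tie for any $k$, then counting and averaging take polynomial time. Otherwise, counting the $r$-cliques of a graph reduces to either task in polynomial time, with $k=r+O(1)$ classes. In that case both tasks are #P-hard, and #W[1]-hard with parameter $k$.*

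The hard case includes absolute error, the asymmetric linear losses and Huber's loss. For these, a running time of $g(k)N^{O(1)}$, for any computable $g$, would imply FPT = #W[1]. A running time of $g(k)N^{o(k)}$ would count $r$-cliques in $m$-vertex graphs in time $g'(r)m^{o(r)}$.

The proof passes through a small programming language. A *composition* is a sequence $\nu=(\nu_1,\dots,\nu_s)$ of nonnegative integers, its *parts*, with sum $r$. Write $\sigma_j=\nu_1+\dots+\nu_j$. A *program* starts from the composition $(1,\dots,1)$ and acts linearly on formal integer combinations of compositions. There are three instructions.

- *Split* part $j$: replace $\nu_j$ by two parts with sum $\nu_j$, and sum over all ways of doing so.
- *Merge* parts $j$ and $j+1$: replace them by their sum.
- *Sign* part $j$: multiply by $1$, $-1$ or $0$, according as $\nu_j=0$, $\nu_j=1$ or $\nu_j\ge2$.

The *value* of the program is the sum of the final coefficients. The program is *local* if every split or sign instruction comes with an index $i\in\{0,\dots,r-1\}$ with the following property. If the instruction acts on part $j$, then $\sigma_{j-1},\sigma_j\in\{i,i+1,i+2\}$ for every composition that has a nonzero coefficient at that moment.

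**Proposition 5.** *In the hard case of Theorem 1, computing the value of a local program reduces in polynomial time to counting with two attributes and $r+O(1)$ classes.*

Proof: Let $\Theta$ tie the labels $\ell_0,\ell_0+1,\ell_0+2$ when there are $k_0$ classes. We may assume that these labels minimize $\sum_{j\in\Theta}h(\cdot-j)$ over all integers. This is automatic for convex $h$, and it holds for $\Theta=\{1,2,3\}$ under 0-1 loss. Put $k=k_0+r$. A point observed with the labels $\Theta+i$ has a set $J_i$ of cheapest labels, and
$$J_i\supseteq\{\ell_0+i,\ \ell_0+i+1,\ \ell_0+i+2\}.$$

Call a monotone classification *perfect* if it gives every point one of its cheapest labels. By computing the least loss we can test whether one exists. If so, the perfect classifications are exactly the optimal ones. Hence the oracle lets us count them.

*The point set.* We build a set of points in the plane, no two of which share a coordinate. We also maintain a chain $\mathbf z_0\prec\dots\prec\mathbf z_s$ in it, the *frontier*, such that

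(∗) no point lies both to the right of and below a frontier point.

Initially the points are $\mathbf z_i=(i,i)$ for $0\le i\le r$, and $\mathbf z_i$ has a single observation, with label $\ell_0+i$.

To merge parts $j$ and $j+1$, we remove $\mathbf z_j$ from the frontier but keep it in the data.

To split part $j$ with index $i$, let $\mathbf a=\mathbf z_{j-1}$ and $\mathbf b=\mathbf z_j$. We insert into the frontier a new point $\mathbf z$, observed with the labels $\Theta+i$. Among the existing coordinates, its first coordinate comes immediately before that of $\mathbf b$, and its second immediately after that of $\mathbf a$. Thus $\mathbf a\prec\mathbf z\prec\mathbf b$.

An old point $\mathbf x\prec\mathbf z$ is no higher than $\mathbf a$, so $\mathbf x\preceq\mathbf a$ by (∗). An old point $\mathbf x\succ\mathbf z$ is not to the left of $\mathbf b$, so $\mathbf x\succeq\mathbf b$ by (∗). The only new monotonicity constraint is therefore
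$$c(\mathbf a)\le c(\mathbf z)\le c(\mathbf b).$$
Property (∗) persists. A point to the right of and below $\mathbf z$ would be to the right of and below $\mathbf a$. Moreover, $\mathbf z$ is higher than the frontier points before it and to the left of those after it.

Finally, fix an integer $t\ge1$. We imitate a sign instruction by inserting a chain of $t$ points between $\mathbf z_{j-1}$ and $\mathbf z_j$, using $t$ splits with the index of that instruction. We then remove these $t$ points from the frontier.

*The count.* At each stage, give $\nu$ as coefficient the number of perfect classifications of the current points with $c(\mathbf z_j)=\ell_0+\sigma_j$ for all $j$. On these coefficients, a merge acts as in the program. So does a split, except that the new label is restricted to $J_i$. An imitated sign multiplies by the number of nondecreasing sequences of length $t$ in
$$J_i\cap[\ell_0+\sigma_{j-1},\ \ell_0+\sigma_j].$$
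This number is 0 if the set is empty. If the set has $u+1$ elements, it is
$$\frac{(t+1)(t+2)\cdots(t+u)}{u!}.\tag{3}$$
For a program of length $M$, the final number of perfect classifications is therefore a polynomial $V(t)$ of degree at most $rM$. We determine it from the counts for $t=1,\dots,rM+1$.

Now substitute $t=-2$ in each of these linear maps. We claim that the resulting coefficients agree with those of the program after every instruction. If they agree before an instruction, then by locality the restriction to $J_i$ has no effect on compositions with a nonzero coefficient. In particular $u=\nu_j$ in (3), which at $t=-2$ equals $1$, $-1$ or $0$ for $u=0$, $u=1$ or $u\ge2$. This proves the claim, so the value of the program is $V(-2)$. □

A *grid system* is an $r\times T$ array of cells, each to be filled with one of $q$ symbols. Each cell has a list of allowed symbols, and each two adjacent cells have a list of allowed pairs.

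**Proposition 6.** *Given a grid system with $r$ rows, we can construct in polynomial time a local program, on compositions of $r$, whose value is the number of solutions.*

Proof: We group the parts into $r$ consecutive *registers*, each with sum 1. A register stores the position of its nonzero part. Initially each register consists of one part.

*One register.* Instructions inside a register act linearly on the vector of coefficients of its positions, and leave the other registers alone. A split duplicates an entry of this vector, a merge adds two adjacent entries, and a sign negates an entry. We can thus add an entry to its neighbour, and we can erase an entry by $a\to(a,a)\to(a,-a)\to0$. We can also exchange neighbours:
$$(a,b)\to(a+b,b)\to(a+b,-b)\to(a+b,a)\to(a+b,-a)\to(b,-a)\to(b,a).$$
By copying, erasing, reordering and adding entries, we can apply any 0-1 matrix with polynomially many instructions.

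*Two registers.* We define three routines on two adjacent parts.

- $R$ splits the first part and merges the middle part into the last. It maps $(a,b)$ to $\sum_{i=0}^{a}(a-i,b+i)$.
- $L$ splits the second part, signs the middle part, and merges it into the first. It fixes $(a,0)$, and for $b\ge1$ it maps $(a,b)$ to $(a,b)-(a+1,b-1)$.
- $\Pi$ signs each of the two parts twice. It deletes the terms in which one of them exceeds 1.

Let $W$ run $R,\Pi,L,R,\Pi$ in this order. Table II traces it.

TABLE II. The routine $W$, with $[ab]$ denoting the two parts $(a,b)$.

| Input | after $R,\Pi$ | after $L$ | after $R$ | after $\Pi$ |
|---|---|---|---|---|
| $[00]$ | $[00]$ | $[00]$ | $[00]$ | $[00]$ |
| $[10]$ | $[10]+[01]$ | $[01]$ | $[01]$ | $[01]$ |
| $[01]$ | $[01]$ | $[01]-[10]$ | $-[10]$ | $-[10]$ |
| $[11]$ | $[11]$ | $[11]-[20]$ | $-[20]$ | $0$ |

Hence $W^4$ fixes $[00]$, $[10]$ and $[01]$, and deletes $[11]$. This lets us forbid that register $i$ stores $u$ while register $i+1$ stores $v$. We move $u$ to the last position of its register and $v$ to the first position of its register, apply $W^4$ to these two parts, and undo the moves.

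*The program.* Register $i$ stores the symbol in row $i$ of the current column. For the first column, apply to each register the $q\times1$ matrix that indicates the allowed symbols. For each later column, apply the $q\times q$ matrix that indicates which allowed symbols may follow which. After each column, forbid all its disallowed vertical pairs. By induction, the coefficient of a tuple of symbols counts the solutions for the columns so far that end in that tuple.

Inside register $i$ all partial sums lie in $\{i-1,i\}$. While $W^4$ acts between registers $i$ and $i+1$, their partial sums lie in $\{i-1,i,i+1\}$. So the program is local. □

Proof of Theorem 1: The first claim is Proposition 4. For the second, take an $r\times r$ grid system whose symbols are the ordered pairs of vertices of the given graph. Horizontal neighbours must agree in the first vertex, and vertical neighbours in the second. Diagonal cells allow the pairs $(v,v)$, and the other cells allow pairs of adjacent vertices.

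In a solution, cell $(i,j)$ holds $(v_i,v_j)$, where $v_1,\dots,v_r$ form a clique. So there are $r!$ solutions per $r$-clique. Now apply Propositions 6, 5 and 1. Counting $r$-cliques is #W[1]-complete [5], and it is #P-hard when $r$ is part of the input [20]. □

For a fixed loss, a third attribute can take over the role of the many classes.

**Theorem 2.** *For every fixed V-shaped loss and every $p\ge3$, counting and averaging are #P-hard.*

Proof: Apply Theorem 1 to absolute error and pass to the lifted set. This shows that it is #P-hard to count the minimum weight upper sets of a subset of $\mathbb Q^3$ with polynomially bounded integer weights.

Given such a set, put a 1-loop on every point. At a point of weight $w>0$, add $wH(1,2)$ observations with label 1. At a point of weight $w<0$, add $|w|H(2,1)$ observations with label 2. An optimum $c$ uses only the labels 1 and 2, because otherwise $\min(c,2)$ would have smaller loss. The weights at level 1 are $K_1$ times the given ones. Hence the optima correspond to the minimum weight upper sets. Proposition 1 extends the result to averaging. □

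## V. Hardness of Sampling

The reductions of section IV rely on cancellation, so they say nothing about sampling. Here we use direct constructions, starting with four attributes.

**Proposition 7.** *Fix a V-shaped loss. Given a finite partial order $Q$, we can construct in polynomial time a data set $D$ with four attributes such that $\mathrm{Opt}(D)$ is isomorphic to the lattice of upper sets of $Q$.*

Proof: If $Q$ is empty, a single observation will do. Otherwise let its elements be $1,\dots,m$, and take the points
$$\mathbf a_i=(i,-i,0,-m-1),\qquad \mathbf b_j=(0,-m-1,j,-j),\qquad \mathbf z_{ij}=(i,-i,j,-j)\quad(i\le_Qj).$$
The only relations between distinct points are $\mathbf a_i\prec\mathbf z_{ij}$ and $\mathbf b_j\prec\mathbf z_{ij}$. Put a 1-loop on every point, a 1-link from $\mathbf b_j$ to each $\mathbf z_{ij}$, and a 1-link from $\mathbf a_j$ to $\mathbf z_{jj}$.

By Proposition 2, all loops and links attain their lower bounds exactly when, for each $j$, the points $\mathbf a_j$, $\mathbf b_j$ and all $\mathbf z_{ij}$ share one label $\gamma_j\in\{1,2\}$. Such a classification is monotone exactly when $i\le_Qj$ implies $\gamma_i\le\gamma_j$. □

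Section VI shows that no such exact construction exists for three attributes and a convex loss. A triple tie nevertheless gives an approximate one. Unwanted patterns remain optimal, but they make up a vanishing fraction of the optima.

**Proposition 8.** *Fix a V-shaped loss with a triple tie at $\ell,\ell+1,\ell+2$. Given a bipartite graph $G$ and $t\ge1$, we can construct, in time polynomial in $|G|$ and $t$, a data set with three attributes and one marked point per vertex, with the following property. For each vertex set $I$, the number of optima that assign $\ell+1$ to the marked points of $I$, and to no other marked point, is*
$$12^{t|E|}\,(3/4)^{t\,e(I)}.$$
*Here $E$ is the edge set of $G$, and $e(I)$ is the number of edges inside $I$.*

Proof: To simplify notation we write $1,2,3$ for the three tied labels. Let the two sides of $G$ have vertices $u_i$ and $v_j$, with indices between 1 and $m$. Write $\langle a,b,d\rangle$ for the point $(a,b,d-a-b)$. Then $\langle a,b,d\rangle\preceq\langle a',b',d'\rangle$ if and only if
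$$a\le a',\qquad b\le b',\qquad (a'-a)+(b'-b)\le d'-d.\tag{4}$$

*The points.* Let $s$ range over $0,\dots,10m$.

- For each $u_i$, take the *row* $A_i=\{\langle10i,s,d\rangle:d\in\{-2,-1\}\}$ and the points $\mathbf a_i^-=\langle10i,0,-3\rangle$ and $\mathbf a_i^+=\langle10i,0,0\rangle$.
- For each $v_j$, take the *column* $B_j=\{\langle s,10j,d\rangle:d\in\{1,2\}\}$ and the points $\mathbf b_j^-=\langle0,10j,0\rangle$ and $\mathbf b_j^+=\langle0,10j,3\rangle$.
- For each edge $u_iv_j$, take the *junction* $\mathbf z_{ij}=\langle10i,10j,0\rangle$.

Mark one point in each row and each column. By (4), each row and each column is connected by a zigzag of comparable pairs. Also by (4), comparable points differ by at most 6 in each of their first two coordinates. The remaining relations are therefore the following, together with those they imply.

- The point $\mathbf a_i^-$ lies below some points of $A_i$, and $\mathbf a_i^+$ lies above some. The same holds for $\mathbf b_j^-$, $\mathbf b_j^+$ and $B_j$.
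- The junction $\mathbf z_{ij}$ lies above some points of $A_i$ and below some points of $B_j$.
- Some row points lie below some column points.

Now substitute $t$ incomparable points for each junction. For $\mathbf a_i^+$ substitute $t\deg(u_i)$ incomparable points, and for $\mathbf a_i^-$ substitute $t\deg(u_i)$ mutually incomparable two-element chains. Likewise, for $\mathbf b_j^-$ substitute $t\deg(v_j)$ incomparable points, and for $\mathbf b_j^+$ substitute $t\deg(v_j)$ mutually incomparable two-element chains.

*The observations.* Put 1-loops on all points that come from $A_i$ and $\mathbf a_i^\pm$, and 1-links on all comparable pairs within $A_i$. Put 2-loops on all points that come from $B_j$ and $\mathbf b_j^\pm$, and 2-links on all comparable pairs within $B_j$. Observe each junction point with the multiset $\Theta$ of the triple tie, and let $\theta$ be its loss at the tied labels. Repeat every loop and link $\theta t|E|+1$ times.

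Suppose a monotone classification attains the lower bound on every loop and link, as the constant classification 2 does. Each junction point then has a label in $\{1,2,3\}$, so the junction points cost $\theta t|E|$ in total. Missing one of the lower bounds costs more than that. Hence these classifications are exactly the optima.

*The count.* In an optimum, row $A_i$ has a common label $\alpha_i\in\{1,2\}$, and column $B_j$ has a common label $\beta_j\in\{2,3\}$. The relations between rows and columns then hold automatically. Given these labels, the substituted points and chains can be labeled independently.

A point above $A_i$ and a chain below it together have $2\cdot1$ labelings if $\alpha_i=1$, and $1\cdot3$ labelings if $\alpha_i=2$. In both cases this is $\alpha_i+1$. By symmetry, a point below $B_j$ and a chain above it have $5-\beta_j$ labelings. A junction point has $\beta_j-\alpha_i+1$. So the number of optima with the given row and column labels is
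$$\prod_{u_iv_j\in E}\big[(\alpha_i+1)(5-\beta_j)(\beta_j-\alpha_i+1)\big]^t.$$
The bracket equals 12 for $(\alpha_i,\beta_j)=(1,2)$, $(1,3)$ and $(2,3)$, and it equals 9 for $(2,2)$. □

To illustrate, let $G$ be a single edge. There are $3\cdot12^t+9^t$ optima. Each of the three independent sets accounts for $12^t$ of them, and the set containing both vertices accounts for only $9^t$.

**Theorem 3.** *Fix a V-shaped loss and $p$. Suppose that $p\ge4$, or that $p=3$ and the loss has a triple tie. Then sampling is possible in polynomial time if and only if #BIS has an FPRAS.*

Proof: Suppose we have a sampler, and let $G$ be a bipartite graph with sides $A$ and $B$. If $p\ge4$, order the vertices by putting $u<v$ for every edge $uv$ with $u\in A$. The map $U\mapsto(U\cap A)\cup(B\setminus U)$ is a bijection from upper sets to independent sets, and we apply Proposition 7.

If $p=3$, we apply Proposition 8. The set $I$ read from a uniform optimum fails to be independent with probability at most $2^{|A|+|B|}(3/4)^t$. Conditional on being independent, it is uniform. So $t=O(|A|+|B|+\log(1/\varepsilon))$ suffices for error $\varepsilon$.

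In both cases we can sample independent sets of any bipartite graph almost uniformly. Bipartite graphs are closed under vertex deletion, so the reduction from approximate counting to sampling [8] gives an FPRAS.

Conversely, the optima correspond to the minimum cuts of a network. These are in bijection with the lower sets of a partial order, and both the order and the bijection are computable in polynomial time [13]. An FPRAS for #BIS gives an FPRAS for counting lower sets [3]. The lower sets that contain, or avoid, a given element correspond to the lower sets of a smaller order. So the reduction from sampling to approximate counting [8] applies. □

## VI. Which Solution Sets Occur

Every finite distributive lattice is the lattice of upper sets of a partial order. By Proposition 7, the optima of a data set with four attributes therefore have no lattice structure beyond distributivity. We show that four is the exact threshold. No complexity assumption is involved.

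**Theorem 4.** *Fix a convex loss on $k\ge2$ classes. Every finite distributive lattice is isomorphic to $\mathrm{Opt}(D)$ for some $D$ with $p$ attributes if and only if $p\ge4$.*

Proof: It remains to exclude $p=3$. Let $\mathcal K$ be the lattice of subgraphs of the complete graph on five vertices. Here a subgraph is a set of vertices and edges that contains the ends of each of its edges. Stack $k-1$ copies of $\mathcal K$, identifying the top of each with the bottom of the next. The result is a distributive lattice. Suppose it is isomorphic to $\mathrm{Opt}(D)$.

*Reduction to one level.* Let $A$ and $B$ be the smallest minimum weight upper sets at levels $\ell$ and $\ell+1$. By convexity, both inequalities in (2) are equalities. So $A\cap B$ has minimum weight at level $\ell+1$, and $B\subseteq A$. By (1), a monotone classification is therefore optimal exactly when each of its level sets has minimum weight.

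Let $c^-$ and $c^+$ be the least and greatest optima, and put $c_\ell=\max(c^-,\min(\ell,c^+))$. The level sets of $c_\ell$ are those of $c^+$ below level $\ell$, and those of $c^-$ from level $\ell$ on. Hence $c^-=c_1\le\dots\le c_k=c^+$ are all optimal.

Each of $c_2,\dots,c_{k-1}$ lies strictly between the bottom and top of at most one copy of $\mathcal K$. Some copy is thus avoided by all of them, and it lies between $c_\ell$ and $c_{\ell+1}$ for some $\ell$. In that range only the level set $U_\ell$ varies, and it can be any minimum weight upper set between its two extremes. We obtain a lattice isomorphism $\varphi$ from $\mathcal K$ onto an interval in the lattice of minimum weight upper sets at level $\ell$.

*A drawing.* For each vertex $u$, choose $\mathbf x_u\in\varphi(\{u\})\setminus\varphi(\varnothing)$. For each edge $e=uv$, put $\bar e=\{u,v,e\}$ and $C_e=\varphi(\bar e)\setminus\varphi(\varnothing)$. This set contains $\mathbf x_u$ and $\mathbf x_v$.

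The set $C_e$ is connected by comparable pairs. Otherwise it splits into nonempty sets $C'$ and $C''$ with no relations between them. Then $\varphi(\varnothing)\cup C'$ and $\varphi(\varnothing)\cup C''$ are upper sets whose weights add up to twice the minimum, so both have minimum weight. This makes $\bar e$ a union of two proper subgraphs, which is impossible.

If $e$ and $f$ have no common end, no $\mathbf x\in C_e$ and $\mathbf x'\in C_f$ satisfy $\mathbf x\preceq\mathbf x'$. Indeed, $\mathbf x'$ would lie in $\varphi(\bar e)\cap\varphi(\bar f)=\varphi(\varnothing)$.

Draw each edge $e=uv$ as a polygonal path from $\mathbf x_u$ to $\mathbf x_v$ whose segments join comparable points of $C_e$. Project the drawing to a plane along $(1,1,1)$. The van Kampen–Flores theorem [11] states that, under any continuous map of the complete graph on five vertices to the plane, two edges without a common end have intersecting images.

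So two such edges $e$ and $f$ have points $\mathbf z$ and $\mathbf z'$ on their paths that differ by a multiple of $(1,1,1)$, say with $\mathbf z\preceq\mathbf z'$. Let $\mathbf x\in C_e$ be the lower end of the segment through $\mathbf z$, and let $\mathbf x'\in C_f$ be the upper end of the segment through $\mathbf z'$. Then $\mathbf x\preceq\mathbf z\preceq\mathbf z'\preceq\mathbf x'$, a contradiction. □

## VII. Related Work

Relabeling under V-shaped losses was studied by Rademaker et al. [15]. The level-by-level treatment of convex losses, which we repeat at the start of the proof of Theorem 4, comes from Hochbaum and Queyranne [7] and Feelders [4].

The closest work is that of Stegeman and Feelders [17]. They describe the structure of all optimal relabelings, prove that counting them is #P-complete, and give algorithms for enumeration and uniform sampling. To our knowledge, they neither bound the number of attributes in the hardness result nor prove a polynomial time bound for the sampler. For unrestricted orders, hardness also follows from the results on counting lower sets by Provan and Ball [14] and Dyer et al. [3].

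Steiner [18] counted the lower sets of a two-dimensional order in polynomial time, and the dynamic program in Proposition 4 is a routine extension. Dittmer and Pak [2] proved that counting linear extensions of two-dimensional orders is #P-complete. That number is determined by the numbers of monotone classifications for all $k\le n+1$. Theorem 2, and the #P-hardness in Theorem 1 for absolute error and 0-1 loss, can therefore also be derived from their result. This route needs as many classes as points and a tie among all of them. It gives neither the #W[1]-hardness nor the dichotomy over losses.

Several of our tools are borrowed. Interpolation in counting reductions goes back to Valiant [20], exchanging two values by three additions is a standard device, and the grid encoding of cliques follows Marx [10]. Proposition 7 uses the familiar four-dimensional representation of the incidence order of a bipartite graph. Approximating a hard constraint by repeated soft constraints and vertex weights, as in Proposition 8, is in the spirit of Goldberg and Jerrum [6]. The drawing in Theorem 4 adapts the easier direction of Schnyder's theorem [16], that a graph whose incidence order has dimension at most three is planar. Chebolu et al. [1] prove #BIS-equivalence with a bounded number of attributes for a different lattice, that of stable matchings.

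On the algorithmic side, Liu and Yin [9] recently gave an approximation algorithm for #BIS that runs in time $\exp(\tilde O(n^{1/3}))$, and Tandon [19] announced a subexponential exact algorithm for order polynomials. These results are compatible with ours, since we claim no exponential lower bound.

## VIII. Conclusion

Under absolute error with a fixed number $k\ge3$ of classes, two attributes allow exact averaging and sampling in polynomial time. Three attributes make averaging #P-hard and make sampling equivalent to approximating #BIS. Even with two attributes, the exponent of exact averaging must grow with $k$ unless FPT = #W[1], whereas under squared error it need not. The difference between the two losses comes down to whether three consecutive labels can tie.

These are worst-case results, and they do not rule out fast methods on particular data sets. We have also left two sampling questions open. The first concerns three attributes and a loss without a triple tie, which includes the case of two classes. The second concerns two attributes and an unbounded number of classes under a loss with a triple tie. For absolute error, the lifting in Theorem 2 shows that a polynomial-time sampler for the first case would give one for the second.
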